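# Shape-Preserving Linear Smoothing for Regression Surfaces with Compact Convex Support

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** On an interval, beta kernel smoothers remove boundary bias, and their expectation inherits the monotonicity and convexity of the regression curve. This paper asks on which supports in dimension $d\ge2$ these properties can still be combined. The design is random and uniform on a convex body, the regression function has two bounded derivatives, and shape requirements are placed on the expectation of a linear smoother. Among linear smoothers that preserve monotonicity in every direction, the minimax mean integrated squared error has the usual order $n^{-4/(d+4)}$ if the support is an ellipsoid, and order $n^{-2/(d+2)}$ on every other convex body. Among linear smoothers with non-negative weights that preserve convexity, the usual order is attained on every smooth body with positive curvature, and up to a logarithmic factor on simplices and quadrilaterals. On every other simple polytope, including the cube for $d\ge3$, the order is again $n^{-2/(d+2)}$.

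*Key words:* beta kernels, boundary bias, convexity, degenerate diffusion, ellipsoids, linear smoothers, minimax rates, monotonicity

## 1. Introduction

This paper studies whether a multivariate linear smoother can be free of boundary bias without distorting the shape of the regression function. The answer depends on the geometry of the support, and it affects the exponent in the rate of convergence.

Brown & Chen (1999) removed boundary bias on $[0,1]$ by averaging Bernstein polynomials against beta densities. With smoothing parameter $\lambda$, their estimator has leading bias
$$\lambda^{-1}\{\tfrac12x(1-x)m''(x)+(1-2x)m'(x)\}\tag{1}$$
throughout the interval, and its optimal mean integrated squared error (MISE) has order $n^{-4/5}$. Boundary kernels and local linear fitting reach the same order. The Bernstein approach has a further advantage. Binomial and beta kernels are totally positive and map linear functions to linear functions, so the expected estimate is monotone or convex whenever $m$ is (Karlin, 1968). The smoother thus creates no systematic reversal of slope or curvature.

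The method has been carried to cubes by product beta kernels (Bouezmarni & Rombouts, 2010) and to simplices by Dirichlet kernels (Ouimet & Tolosana-Delgado, 2022). Shape preservation is harder to extend. Multivariate Bernstein polynomials do not preserve convexity (Chang & Davis, 1984; Sauer, 1991). Shvedov (1981) obtained convex polynomial approximations of first-order accuracy on general convex bodies. Recently Bondarenko, Prymak & Shevchuk (2026) constructed positive polynomial operators that preserve convexity on the ball. These results do not say whether the failure on other supports belongs to particular kernels or is unavoidable.

We answer this question, for a uniform random design, by optimizing over linear smoothers. Monotonicity in every direction can be preserved at the optimal rate if and only if the convex support is an ellipsoid. On any other convex body the best rate is the one normally associated with a single derivative, even when negative weights are allowed. For convexity with non-negative weights, we construct rate-optimal smoothers on all smooth positively curved bodies, and we find the optimal exponent on all simple polytopes. The lower bounds do not apply to non-linear methods such as constrained least squares.

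Several ingredients have precedents. Our construction on the ball is a semigroup variant of that of Bondarenko *et al.* (2026), who also use the fact that differentiation shifts the weight on the ball. The interior part of lemma 3 follows the infinitesimal approach to convexity preservation of Janson & Tysk (2004) and Lions & Musiela (2006). The new step there is to find suitable coefficients on an arbitrary smooth positively curved body. Lemma 5 is a real version of the characterization of conics used by Segre (1955); see also Arnold & Tabachnikov (2020). Iterated intersections of segments, which enter theorem 3, were studied for their density by Grüne & Kamali (2008).

Section 2 describes the model and the smoothers. The results are in section 3, examples in section 4, and proofs in section 5.

## 2. Shape-preserving smoothers

Let $K\subset\mathbb R^d$, $d\ge2$, be compact and convex, with the origin in its interior. Let $\nu$ be the uniform distribution on $K$, and $\|\cdot\|$ the norm of $L^2(\nu)$. Functions equal almost everywhere are identified. We observe
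$$y_j=m(X_j)+\epsilon_j,\qquad j=1,\dots,n,$$
where the $X_j$ have law $\nu$, the errors have mean zero and variance $\sigma^2>0$, and all these variables are independent. The function $m$ belongs to the unit ball $\mathcal F$ of $C^2(K)$.

A *linear smoother* is $\hat m(x)=\sum_jw_j(x)y_j$, where the weights may depend on the whole design and $E\sum_j\|w_j\|^2<\infty$. Its expectation is
$$Lm(x)=\int k(x,y)m(y)\,\nu(dy),\qquad k(x,y)=\sum_jE\{w_j(x)\mid X_j=y\}.$$
Put
$$b(L)=\sup_{m\in\mathcal F}\|Lm-m\|,\qquad V(L)=\iint k^2\,d\nu\,d\nu,\qquad R(\hat m)=\sup_{m\in\mathcal F}E\|\hat m-m\|^2 .$$
Since $\operatorname{var}\hat m(x)\ge\sigma^2E\sum_jw_j^2(x)\ge\sigma^2n^{-1}\int k^2(x,y)\,\nu(dy)$,
$$R(\hat m)\ge b(L)^2+\sigma^2V(L)/n.\tag{2}$$
Conversely, any square integrable kernel $k$ arises from the weights $w_j(x)=k(x,X_j)/n$, and for these
$$R(\hat m)\le b(L)^2+(1+\sigma^2)V(L)/n.\tag{3}$$

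Write $\partial_u$ for the derivative in direction $u$. We consider two properties of a smoother, or of its operator $L$.

* It *preserves trends* if, for every $u$ and every smooth $m$, $\partial_um\ge0$ on $K$ implies $\partial_uLm\ge0$ in the interior of $K$, in the sense of distributions.
* It *preserves convexity* if $Lm$ is convex in the interior of $K$ whenever $m$ is continuous and convex on $K$.

We use four constructions, in which $\lambda\ge4$.

*Any convex body.* For $0<h<1$ let
$$S_hm(x)=\int m\{(1-h)x+hz\}\,\nu(dz).\tag{4}$$
Its kernel is $h^{-d}$ times the indicator of $y\in(1-h)x+hK$. It clearly preserves trends and convexity, with $b(S_h)=O(h)$ and $V(S_h)=h^{-d}$.

*Ellipsoids.* After an affine change of variables, $K$ is the unit ball. The analogue of the operator in (1) is
$$A_\kappa=\sum_{i,j}(\delta_{ij}-x_ix_j)\partial_i\partial_j-\kappa\,x\cdot\nabla .$$
We take $L_\lambda=\exp(A_{d+1}/\lambda)$, defined first on polynomials.

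*Smooth bodies.* Suppose $\partial K$ is $C^\infty$ with positive Gauss curvature. There is $\rho\in C^\infty(K)$ that vanishes on $\partial K$ and has negative definite Hessian on $K$. For instance, take one minus a smoothed maximum of the squared gauge of $K$ and $\frac14+\delta|x|^2$, with $\delta$ small. Set
$$p=\nabla\rho,\qquad \langle v,w\rangle=v^{T}(-\nabla^2\rho)^{-1}w .$$
Extend this inner product to exterior products by $\langle p\wedge v,q\wedge w\rangle=\langle p,q\rangle\langle v,w\rangle-\langle p,w\rangle\langle q,v\rangle$. Define matrix fields $a_0$ and $a$, and an operator $A$, by
$$a_0(v,w)=\tfrac32\rho\langle v,w\rangle+\langle p\wedge v,p\wedge w\rangle,\qquad a=e^{\gamma\, x\cdot x}a_0,\qquad A=\sum_{i,j}a_{ij}\partial_i\partial_j-\kappa\,x\cdot\nabla .\tag{5}$$
Here $\gamma$ and then $\kappa$ are chosen large, depending only on $K$ and $\rho$. As in (1), the diffusion degenerates across the boundary and the drift is linear and inward. With $P_t=\exp(tA)$, we take
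$$Q=\lambda\int_0^{1/\lambda}P_t\,dt,\qquad L_\lambda=Q^d .$$

*Simplices and quadrilaterals.* A simplex is regarded as a single cell with vertices $z_0,\dots,z_d$. A quadrilateral $z_1z_2z_3z_4$ is divided into four triangular cells by its diagonals, which meet at $z_0$. Let $\beta_i$ be affine on each cell, with $\beta_i(z_j)=\delta_{ij}$. For $i\ge1$, $\beta_i$ is the positive part of an affine function, and so is convex.

Write $\bar x=(x,1)$, and extend $m$ to the cone over $K$ by $\bar m(s\bar x)=s\,m(x)$. With $h=\lambda^{-1/2}$ and $U_i$ independent and uniform on $[-1,1]$, we take
$$Tm(x)=E\,\bar m\Big\{\bar x+h\sum_{i\ge1}U_i\beta_i(x)\bar z_i\Big\},\qquad L_\lambda=S_{1/\lambda}T .\tag{6}$$

## 3. Main results

The main result is theorem 4. It combines the constructions of theorem 1 with the lower bounds of theorems 2 and 3. The letters $c$ and $C$ denote positive constants that depend only on $K$, and in theorem 4 also on $\sigma$.

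**Theorem 1**

*Let $K$ be (a) an ellipsoid, (b) a body with $C^\infty$ boundary of positive Gauss curvature, or (c) a simplex or a quadrilateral. The corresponding operator $L_\lambda$ has a non-negative kernel, preserves convexity, and satisfies $\|L_\lambda m-m\|_\infty\le C/\lambda$ for all $m\in\mathcal F$. In case (a) it also preserves trends. Moreover,*
$$V(L_\lambda)\le C\lambda^{d/2}\ \text{ in cases (a) and (b)},\qquad V(L_\lambda)\le C\lambda^{d/2}(\log\lambda)^d\ \text{ in case (c)}.$$

The next two theorems give conditions under which the crude smoother (4) cannot be improved in order.

**Theorem 2**

*Suppose $K$ is not an ellipsoid. If $L$ preserves trends, $0<\varepsilon\le c$ and $b(L)\le\varepsilon$, then $V(L)\ge c\,\varepsilon^{-d}$.*

A polytope is *simple* if each vertex lies on exactly $d$ facets. Polygons and cubes are simple, as are polytopes defined by linear inequalities in general position.

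**Theorem 3**

*Suppose $K$ is a simple polytope other than a simplex or a quadrilateral. If $L$ has a non-negative kernel and preserves convexity, $0<\varepsilon\le c$ and $b(L)\le\varepsilon$, then $V(L)\ge c\,\varepsilon^{-d}$.*

Let $R_n^{\rm tr}$ be the infimum of $R(\hat m)$ over all linear smoothers that preserve trends. Let $R_n^{\rm cx}$ be its infimum over all linear smoothers with non-negative weights that preserve convexity.

**Theorem 4**

*Let $K$ be a convex body in $\mathbb R^d$, $d\ge2$. As $n\to\infty$,*
$$R_n^{\rm tr}\asymp\begin{cases}n^{-4/(d+4)}&\text{if $K$ is an ellipsoid,}\\ n^{-2/(d+2)}&\text{otherwise,}\end{cases}$$
*and both orders are attained with non-negative weights. Also,*
$$R_n^{\rm cx}\asymp\begin{cases}n^{-4/(d+4)}&\text{if $\partial K$ is $C^\infty$ with positive Gauss curvature,}\\ n^{-2/(d+2)}&\text{if $K$ is a simple polytope, not a simplex or a quadrilateral.}\end{cases}$$
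*For a simplex or a quadrilateral,*
$$c\,n^{-4/(d+4)}\le R_n^{\rm cx}\le C\{(\log n)^d/n\}^{4/(d+4)} .$$

We do not determine whether the logarithm is needed, nor the order of $R_n^{\rm cx}$ for the remaining convex bodies.

## 4. Examples

Take the product of two Beta$\{\lambda x+1,\lambda(1-x)+1\}$ kernels on the unit square, and $m(x)=(x_1-x_2)^2$. Then
$$Lm(x)=\frac{\lambda^2(x_1-x_2)^2}{(\lambda+2)^2}+\sum_{i=1}^2\frac{(\lambda x_i+1)\{\lambda(1-x_i)+1\}}{(\lambda+2)^2(\lambda+3)} .$$
Along the diagonal $m$ is constant, whereas $Lm$ has a strictly concave hump. Thus both trends and convexity are lost. Table 1 shows the best rates available when one of these defects must be removed.

Table 1. *Order of the minimax MISE for some supports*

| Support | Trends preserved | Convexity preserved, non-negative weights |
|---|---|---|
| Ellipse | $n^{-2/3}$ | $n^{-2/3}$ |
| Any other smooth, positively curved oval | $n^{-1/2}$ | $n^{-2/3}$ |
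| Triangle or square | $n^{-1/2}$ | $n^{-2/3}$, up to a logarithmic factor |
| Polygon with five or more sides | $n^{-1/2}$ | $n^{-1/2}$ |
| Ball in $\mathbb R^3$ | $n^{-4/7}$ | $n^{-4/7}$ |
| Cube in $\mathbb R^3$ | $n^{-2/5}$ | $n^{-2/5}$ |

Ordinary boundary bias is confined to a thin layer, but the loss in theorem 2 is not. Its proof uses the bias only through a norm on quadratic polynomials, and the variance only on the support of an arbitrary cut-off function. For a smoother that preserves trends on $K$, the lower bound therefore persists when the squared error is integrated only over a fixed ball inside $K$.

## 5. Proofs

We first record the conditions for a minimum on a smooth body. Suppose a smooth function $g$ on $K\times\mathbb R^d$ is minimized at $(x,u)$. Then $\nabla_xg=\alpha p$ with $\alpha\ge0$, where we take $\alpha=0$ if $x$ is interior. Also
$$\nabla^2g[(\xi,\eta),(\xi,\eta)]\ge\alpha\,\nabla^2\rho[\xi,\xi]\tag{7}$$
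for all $\xi$ and $\eta$, subject to $\xi\cdot p=0$ if $x\in\partial K$. At the boundary this follows by differentiating twice along a curve in $\partial K\times\mathbb R^d$. Concavity of $\rho$ gives
$$-x\cdot p\ge\rho(0)>0\quad\text{on }\partial K.\tag{8}$$

**Lemma 1**

*Let $A=\sum a_{ij}\partial_i\partial_j-\kappa\,x\cdot\nabla$, where $a$ is smooth and positive semidefinite, and suppose $ap=0$ and $A\rho\ge0$ on $\partial K$. Let $F$ be a smooth solution of $\partial_tF=AF$ on $[0,\infty)\times K$ with initial value $f$. If $f\ge0$ then $F\ge0$. For any $f$, $\|F(t,\cdot)-f\|_\infty\le t\|Af\|_\infty$.*

*Proof.* Suppose $f\ge0$ and $F_\delta=F+\delta e^t$, $\delta>0$, first vanishes at $(t,x)$. Then $\partial_tF_\delta\le0$ there. Averaging (7) over $\xi\sim N\{0,a(x)\}$ gives $AF_\delta\ge\alpha A\rho\ge0$. Hence $\partial_tF_\delta=AF_\delta+\delta e^t>0$, a contradiction. Now let $\delta\to0$. For the last claim, apply the first to the solutions $\|Af\|_\infty\pm\partial_tF$. ∎

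*Proof of theorem 1(a).* Take $\rho=1-|x|^2$. On the sphere $A_\kappa\rho=2(\kappa-d+1)$, so lemma 1 applies when $\kappa\ge d-1$. As $A_\kappa$ does not raise the degree of a polynomial, $\exp(tA_\kappa)$ is defined on polynomials, and it is positive and fixes constants. It therefore extends to a contraction of $C(K)$. Lemma 1 and the density of polynomials in $C^2(K)$ give the bias bound.

Direct differentiation gives $\partial_uA_\kappa=(A_{\kappa+2}-\kappa)\partial_u$, and hence
$$\partial_u\exp(tA_\kappa)=e^{-\kappa t}\exp(tA_{\kappa+2})\,\partial_u .$$
So $L_\lambda$ preserves each of the inequalities $\partial_um\ge0$ and $\partial_u^2m\ge0$ for polynomials. Both shape properties follow by approximation, after adding a small multiple of $u\cdot x$ or $|x|^2$ to the approximating polynomials.

Finally, $A_{d+1}=\operatorname{div}\{(I-xx^T)\nabla\}$ is symmetric in $L^2(\nu)$. Inspecting leading terms shows that it acts on the orthogonal polynomials of degree $q$ as multiplication by $-q(q+d)$. Therefore
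$$V(L_\lambda)=\sum_{q\ge0}\binom{q+d-1}{d-1}e^{-2q(q+d)/\lambda}\le C\lambda^{d/2}.$$
A Hilbert–Schmidt operator that preserves non-negativity has a non-negative kernel. ∎

In the next two lemmas $a$ and $A$ are given by (5), and a prime denotes $\partial_u$.

**Lemma 2**

*If $\gamma$ is large enough, then at every point of $K$, for every $u\neq0$ and all $v,w$ with $u\cdot v=u\cdot w=0$,*
$$a(v,v)+a'(v,w)+\tfrac12a''(w,w)\ge0 .\tag{9}$$

*Proof.* In this proof $|\cdot|$ is the norm belonging to $\langle\cdot,\cdot\rangle$. Rescaling $u$ and $w$, we may assume $\rho''=-1$ at the given point, so that $c\le u\cdot u\le C$. Since $p'=(\nabla^2\rho)u$,
$$|p'|=1,\qquad \langle p',p\rangle=-\rho',\qquad \langle p',z\rangle=0\ \text{ whenever }u\cdot z=0 .$$
For $u\cdot z=u\cdot w=0$ it follows that
$$\langle p'\wedge z,p\wedge w\rangle=-\rho'\langle z,w\rangle,\qquad |p'\wedge z|=|z| .$$
Put $N(z)=a_0(z,z)^{1/2}$. By Cauchy–Schwarz, $|\rho'||z|\le|p\wedge z|\le N(z)$. Also $\rho^{1/2}|z|\le N(z)\le C|z|$.

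Differentiate $a_0$ once. The terms in which the derivative falls on the inner product are $O\{N(z)N(w)\}$, and the others sum to $(\frac32-2)\rho'\langle z,w\rangle$. Thus
$$|a_0'(z,w)|\le N(z)\{\tfrac12|w|+CN(w)\}.$$
In the second derivative, every term other than $\frac32\rho''|w|^2$ and $2|p'\wedge w|^2$ contains a factor $\rho$, $\rho'$ or $p\wedge w$. Thus
$$a_0''(w,w)\ge\tfrac12|w|^2-C|w|N(w).$$
Completing the square, first in $N(z)$ and then in $|w|$, we obtain
$$a_0(z,z)+2a_0'(z,w)+a_0''(w,w)\ge\tfrac14|w|^2-2C|w|N(w)-C^2N(w)^2\ge-5C^2a_0(w,w).$$

Now let $\phi=\gamma\,x\cdot x$ and $z=v+\phi'w$. The left side of (9), multiplied by $2e^{-\phi}$, equals
$$a_0(v,v)+\{a_0(z,z)+2a_0'(z,w)+a_0''(w,w)\}+\phi''a_0(w,w).$$
Since $\phi''=2\gamma\,u\cdot u$, this is non-negative for large $\gamma$. ∎

**Lemma 3**

*Fix $\gamma$ as in lemma 2, and let $\kappa$ be large enough. If $F\in C^\infty(K)$ is convex and $\partial_u^2F(x)=0$ for some $x\in K$ and unit vector $u$, then $\partial_u^2(AF)(x)\ge0$.*

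*Proof.* Put $H=\nabla^2F(x)$ and $B=\nabla^2F'(x)$. The function $(y,v)\mapsto\nabla^2F(y)[v,v]$ is minimized at $(x,u)$. Hence $Hu=0$ and $Bu=\nabla F''=\alpha p$, and (7) becomes
$$\nabla^2F''[\xi,\xi]+4B[\xi,\eta]+2H[\eta,\eta]\ge\alpha\nabla^2\rho[\xi,\xi].\tag{10}$$

Let $\Pi$ be the orthogonal projection onto $u^\perp$. There are centred Gaussian vectors $\xi$ and $\eta$ with
$$E\xi\xi^T=a,\qquad E(\Pi\xi)\eta^T=\tfrac12\Pi a'\Pi,\qquad E\eta\eta^T=\tfrac12\Pi a''\Pi .$$
Indeed, (9) says that the proposed covariance of $(\Pi\xi,\eta)$ is positive semidefinite, and $u\cdot\xi$ can then be drawn from its conditional law given $\Pi\xi$. At a boundary point $ap=0$, so $\xi\cdot p=0$.

We have $H=\Pi H\Pi$ and $B-\Pi B\Pi=O(\alpha)$. Taking expectations in (10) therefore gives
$$\operatorname{tr}(a\nabla^2F'')+2\operatorname{tr}(a'B)+\operatorname{tr}(a''H)\ge-C\alpha,$$
with $C$ independent of $F$ and $\kappa$. The left side is $\partial_u^2(AF)+\kappa\alpha\,x\cdot p$. If $\alpha=0$ we are done. Otherwise $x\in\partial K$, and (8) gives $\partial_u^2(AF)\ge\alpha\{\kappa\rho(0)-C\}\ge0$. ∎

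*Proof of theorem 1(b).* We use the following consequence of the existence and regularity theory of Epstein & Mazzeo (2013; chapter 11 of the arXiv version). Consider a second-order operator with smooth coefficients on a compact manifold with boundary, elliptic in the interior. Suppose that in boundary coordinates $(r,y)$, $r\ge0$, it has the form
$$r\,c_0\,\partial_r^2+\sum_l r\,c_l\,\partial_r\partial_{y_l}+\sum_{l,l'}c_{ll'}\,\partial_{y_l}\partial_{y_{l'}}+e_0\,\partial_r+\sum_le_l\,\partial_{y_l},$$
with $c_0>0$, $(c_{ll'})$ positive definite, and $e_0\ge0$ at $r=0$. Then its Cauchy problem with $C^\infty$ initial data has a solution that is $C^\infty$ up to the boundary and up to $t=0$.

Our operator has this form with $r=\rho$. Indeed $a_0(p,v)=\frac32\rho\langle p,v\rangle$, and $a_0(v,v)>0$ unless $v$ is parallel to $p$. Also $A\rho\ge0$ on $\partial K$ for large $\kappa$, by (8). Lemma 1 shows that the solution $P_tf$ is unique, and that $P_t$ is positive and fixes constants. Thus $Q$ extends to a contraction of $C(K)$, and
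$$\|Q^dm-m\|_\infty\le d\,\|Qm-m\|_\infty\le C/\lambda\qquad(m\in\mathcal F).$$

Next let $f$ be smooth and convex. Choose $\Gamma$ so that $g=\Gamma|x|^2-A|x|^2$ has positive definite Hessian on $K$. Then $F=P_tf+\delta e^{\Gamma t}|x|^2$ satisfies $\partial_tF=AF+\delta e^{\Gamma t}g$. At a first time when $\partial_u^2F(x)=0$ for some $x$ and unit $u$, we would have $\partial_t\partial_u^2F(x)\le0$, contrary to lemma 3. Letting $\delta\to0$ shows that $P_tf$ is convex. By uniform approximation, $L_\lambda$ preserves convexity.

It remains to bound $V$. Put $\mathcal E(f)=\int a(\nabla f,\nabla f)\,d\nu$ and $W=-\kappa x-\operatorname{div}a$. Since $ap=0$ on $\partial K$,
$$\int fAf\,d\nu=-\mathcal E(f)+\tfrac12\int W\cdot\nabla(f^2)\,d\nu\le-\mathcal E(f)+C\|f\|^2 .$$
The inequality is the divergence theorem, because $W$ points inward for large $\kappa$. Gronwall's inequality now gives
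$$\sup_{t\le1}\|P_tf\|^2+\int_0^1\mathcal E(P_tf)\,dt\le C\|f\|^2 .$$
By Jensen's inequality,
$$\|Qf\|^2+\lambda^{-1}\mathcal E(Qf)\le C\|f\|^2.\tag{11}$$

Transfer functions to the unit ball by a diffeomorphism of $K$. Then $\rho$ becomes a smooth positive multiple of $1-|x|^2$. So $a(v,v)$ becomes comparable to
$$(1-|x|^2)|v|^2+|x\wedge v|^2=v^T(I-xx^T)v,$$
where the norms are Euclidean. By the eigenvalues found in part (a), every smooth $f$ is therefore within $Cq^{-1}\mathcal E(f)^{1/2}$, in $L^2$, of the transferred polynomials of degree less than $q$. That space has dimension at most $q^d$.

With (11), this bounds the singular values of $Q$ by $s_j\le C\min(1,\lambda^{1/2}j^{-1/d})$. Hölder's inequality for Schatten norms gives
$$V(Q^d)\le\sum_js_j^{2d}\le C\sum_j\min(1,\lambda^dj^{-2})\le C\lambda^{d/2}.$$
As before, the kernel is non-negative. ∎

*Proof of theorem 1(c).* Put $U_0=0$. The argument of $\bar m$ in (6) equals $Z\bar Y$, where $Y$ lies in the same cell as $x$ and
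$$Z=1+h\sum_iU_i\beta_i(x)\in[1-h,1+h],\qquad \beta_i(Y)=(1+hU_i)\beta_i(x)/Z .$$
It has mean $\bar x$ and lies within $Ch$ of $\bar x$. Taylor's theorem gives $\|Tm-m\|_\infty\le Ch^2$. The bias bound follows because $S_{1/\lambda}$ is a contraction with bias $O(1/\lambda)$.

Let $m$ be convex, so that $\bar m$ is convex. Take $x=(1-\theta)x'+\theta x''$ and put $t_i=(1-\theta)\beta_i(x')+\theta\beta_i(x'')$, so that $t_i\ge\beta_i(x)\ge0$ for $i\ge1$. Then
$$(1-\theta)Tm(x')+\theta\,Tm(x'')\ge E\,\bar m\Big(\bar x+h\sum_{i\ge1}U_it_i\bar z_i\Big).$$
The right side remains defined when any $|t_i|$ is reduced, and it is even and convex in each $t_i$. So it is at least $Tm(x)$. Hence $T$ and $L_\lambda$ preserve convexity.

Within a cell, relabelled as $z_0,\dots,z_d$, the coordinates $\log(\beta_i/\beta_0)$ are shifted by the independent amounts $\log(1+hU_i)$. These coordinates have Jacobian proportional to $1/\prod_{i=0}^d\beta_i$. Given $y$, discard its largest barycentric coordinate, which is at least $1/(d+1)$, and call the others $r_1,\dots,r_d$. The kernel $\tau(\cdot,y)$ of $T$ is then at most $C/\prod_i(hr_i)$. It vanishes outside a box with sides $8hr_i$ in the corresponding barycentric coordinates.

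The kernel of $S_{h^2}$ is at most $h^{-2d}$, has range $O(h^2)$, and has integral at most $(1-h^2)^{-d}$ in its first variable. Consequently the kernel of $L_\lambda$ satisfies
$$0\le k(x,y)\le C\prod_{i=1}^d\frac1{\max(h^2,hr_i)},\qquad\int k(x,y)\,\nu(dx)\le C .$$
Multiplying these bounds and integrating over $y$ gives $V(L_\lambda)\le C\{h^{-1}\log(1/h)\}^d$. ∎

We turn to the lower bounds. The next lemma shows that a trend-preserving smoother must average the gradient with probability weights.

**Lemma 4**

*Let $L$ preserve trends. There is a constant $r\ge0$ such that $\nabla L(v\cdot x)=rv$ for every $v$. If $r>0$, there are probability measures $\mu_x$ on $K$, for all $x\in K$, such that $Mg(x)=\int g\,d\mu_x$ has the following properties:*

*(i) $\nabla Lf=rM\nabla f$ for all polynomials $f$;*

*(ii) $M$ maps polynomials to polynomials without raising the degree;*

*(iii) for each $v$, the law of $v\cdot Y$ under $Y\sim\mu_x$ depends on $x$ only through $v\cdot x$.*

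*Proof.* Derivatives are taken in the sense of distributions. Applying the hypothesis to $\pm f$ gives
$$\partial_uf=0\ \Longrightarrow\ \partial_uLf=0.\tag{12}$$
So the matrix $J_{ij}=\partial_iLx_j$ satisfies $u^TJv=0$ whenever $u\perp v$, and hence $J=rI$. For $i\ne j$ we have $\partial_jr=\partial_jJ_{ii}=\partial_iJ_{ji}=0$. Since $d\ge2$, $r$ is constant, and it is non-negative by hypothesis.

Let $r>0$. For a unit vector $u$ and a polynomial $g$, choose a polynomial $f$ with $\partial_uf=g$, and set $M_ug=r^{-1}\partial_uLf$. By (12) this is well defined. Also $M_u1=1$, and $M_ug\ge0$ if $g\ge0$ on $K$.

For $f=(v\cdot x)^{q+1}/(q+1)$, (12) shows that $\nabla Lf=r\,v\,G$, where $G$ is annihilated by all derivatives orthogonal to $v$. Hence $M_u(v\cdot x)^q=G$ whenever $u\cdot v\ne0$. Given $u$ and $u'$, the powers $(v\cdot x)^q$ with $u\cdot v\neq0$ and $u'\cdot v\ne0$ span the forms of degree $q$. So $M_u=M$ does not depend on $u$, which proves (i).

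Let $u_0,\dots,u_q$ be pairwise non-parallel. A form of degree $q$ that vanishes on the $q+1$ hyperplanes $u_i^\perp$ is zero. By duality, the powers $(v\cdot x)^q$ with $v\in\bigcup_iu_i^\perp$ span the forms of degree $q$. Thus $\partial_{u_0}\cdots\partial_{u_q}Mg=0$ for every such form $g$. By continuity this holds for all $u_0,\dots,u_q$, which proves (ii).

For every $x\in K$, including boundary points, $g\mapsto Mg(x)$ is now a positive functional on polynomials with $M1=1$. It is therefore given by a probability measure $\mu_x$ on $K$. Every moment of $v\cdot Y$ depends only on $v\cdot x$, which proves (iii). ∎

*Remark.* The lemma explains why we take expectations over the design. Its proof also applies to a fixed finite design. If $r>0$ in that case, (i) makes the gradient of $\mu_x$ a finitely supported measure. Then $\mu_x$ vanishes on the connected complement of that finite set, so it is itself finitely supported, and its gradient cannot be a measure. Hence $r=0$. Applying trend preservation to $f+s\,u\cdot x$ with $s$ large then shows that $Lf$ is constant for every smooth $f$.

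**Lemma 5**

*Let $D$ be a planar convex body that is not an ellipse. There are non-collinear points $z_1,z_2,z_3\in D$ and affine functions $\tau_i\ge0$ on $D$, with $\tau_i(z_i)=0$, such that the numbers $\tau_{ij}=\tau_i(z_j)$ satisfy*
$$\tau_{12}\tau_{23}\tau_{31}\ne\tau_{13}\tau_{32}\tau_{21}.\tag{13}$$

*Proof.* Suppose equality always holds. Choose affine coordinates $(s,t)$ in which the ends of a diameter are $z_1=(-1,0)$ and $z_2=(1,0)$, with $\tau_1=1+s$ and $\tau_2=1-s$.

The upper boundary of $D$ is the graph of a concave function $g\ge0$, which is either zero or positive throughout $(-1,1)$. In the second case, take $z_3=(s,g(s))$ at a point of differentiability, with $\tau_3$ given by the tangent. Equality in (13) reads
$$(1-s)\{g-(1+s)g'\}=(1+s)\{g+(1-s)g'\},$$
that is, $(1-s^2)g'=-sg$. Since $g$ is locally Lipschitz, in either case $g=c_+(1-s^2)^{1/2}$ with $c_+\ge0$.

Likewise the lower boundary is $-c_-(1-s^2)^{1/2}$, and $c_++c_->0$. Now use the points $(-1,0)$, $(0,c_+)$, $(0,-c_-)$ with the functions $1+s$, $c_+-t$, $c_-+t$. Equality gives $c_+=c_-$, so $D$ is an ellipse. ∎

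*Proof of theorem 2.* All norms on quadratic polynomials are equivalent. Since $Lx_j-x_j$ is affine with norm at most $C\varepsilon$, we have $|r-1|\le C\varepsilon$, and so $r\ge\frac12$ for small $\varepsilon$. By lemma 4, $L(x_j^2)-x_j^2$ is quadratic, and its norm is at most $C\varepsilon$. Differentiating it gives
$$\sup_{x\in K}\Big|\int y\,\mu_x(dy)-x\Big|\le C\varepsilon.\tag{14}$$

We next show that $\mu_x$ is concentrated at the same scale. Take a plane $\mathcal P$ on which the orthogonal projection of $K$ is not an ellipse, and apply lemma 5 to that projection. Let $\beta_1,\beta_2,\beta_3$ be the barycentric coordinates of the resulting triangle. Regard $\tau_i$ and $\beta_i$ as affine functions on $\mathbb R^d$, and lift each $z_i$ to a point of $K$.

By lemma 4(iii), $\psi_j=\int|\beta_j|\,d\mu_{z_i}$ is the same for both indices $i\ne j$. The function $\tau_1=\tau_{12}\beta_2+\tau_{13}\beta_3$ is non-negative on $K$ and vanishes at $z_1$, so (14) gives $\int|\tau_1|\,d\mu_{z_1}\le C\varepsilon$. The triangle inequality, applied in this way at each of the three points, yields
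$$|\tau_{12}\psi_2-\tau_{13}\psi_3|+|\tau_{23}\psi_3-\tau_{21}\psi_1|+|\tau_{31}\psi_1-\tau_{32}\psi_2|\le C\varepsilon .$$
The determinant of this linear system is the difference of the two sides of (13). Hence $\psi_j\le C\varepsilon$ for each $j$.

Fix $x\in K$. For $i\ne j$, the affine function $\ell_{ij}=\beta_j(x)\beta_i-\beta_i(x)\beta_j$ vanishes at $x$ and at the third vertex $z_l$. Using (iii) again,
$$\int|\ell_{ij}|\,d\mu_x=\int|\ell_{ij}|\,d\mu_{z_l}\le C\varepsilon .$$
Since $\beta_i-\beta_i(x)=\sum_{j\ne i}\ell_{ij}$, we obtain $\int|v\cdot(y-x)|\,\mu_x(dy)\le C\varepsilon|v|$ for all $v\in\mathcal P$.

Such planes exist. Otherwise, on every plane through the origin, the support function of $K$ would be a linear function plus a Euclidean norm. Its odd part would then be linear and its even part would obey the parallelogram law, making $K$ an ellipsoid. The set of such planes is also open, since a non-degenerate limit of ellipses is an ellipse. So finitely many of them span $\mathbb R^d$, and
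$$\sup_{x\in K}\int|y-x|\,\mu_x(dy)\le C\varepsilon.\tag{15}$$

Finally let $e_\xi(x)=\exp(i\xi\cdot x)$. Polynomial approximation in $C^1(K)$ gives $\nabla Le_\xi=ir\xi\,Me_\xi$, and (15) gives $|Me_\xi-e_\xi|\le C\varepsilon|\xi|$. Fix a smooth $\chi\ge0$, supported in the interior of $K$, with $\int\chi\,d\nu=1$. For $1\le|\xi|\le c/\varepsilon$ and $u=\xi/|\xi|$,
$$\frac{|\xi|}4\le r|\xi|\,\Big|\int(Me_\xi)\,\chi e_{-\xi}\,d\nu\Big|=\Big|\int(Le_\xi)\,\partial_u(\chi e_{-\xi})\,d\nu\Big|\le C|\xi|\,\|Le_\xi\| .$$
So $\|Le_\xi\|\ge c$ on this range. By Plancherel's theorem, $V(L)$ is a constant multiple of $\int\|Le_\xi\|^2d\xi$, which is at least $c\,\varepsilon^{-d}$ for small $\varepsilon$. ∎

For theorem 3, let $K$ be a polytope. Let $L$ have a non-negative kernel and preserve convexity, with $b(L)\le\varepsilon\le1$. Then $L$ maps affine functions to affine functions, so
$$\|L\ell-\ell\|_\infty\le C\varepsilon\|\ell\|_\infty\quad\text{for affine }\ell.\tag{16}$$
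For continuous convex $f$, the function $Lf$ is bounded and convex in the interior. Extend it to $K$ by $Lf(x)=\lim_{s\uparrow1}Lf(sx)$. The extension is convex, and at every point it is additive, positively homogeneous and monotone in $f$. Hence
$$\psi_x(v)=\big(L|v\cdot(\,\cdot-x)|\big)(x)$$
is a seminorm in $v$, bounded by $C|v|$. If $x=(1-\theta)z+\theta z'$ and $v\perp z'-z$, the same test function is used at all three points, so convexity gives
$$\psi_x(v)\le(1-\theta)\psi_z(v)+\theta\,\psi_{z'}(v).\tag{17}$$

Call a subset of $K$ *pinned* if $\psi_x(v)\le C\varepsilon|v|$ on it, with a constant independent of $x$, $v$, $L$ and $\varepsilon$. Three rules will be used.

**(P1)** *Vertices of $K$ are pinned.* At a vertex $z$ there is an affine $\ell$ with $\ell(z)=0$ and $\ell(y)\ge|y-z|$ on $K$. Apply (16).

**(P2)** *The intersection of two non-parallel segments with pinned ends is pinned.* Write $v$ as a sum of two vectors, one orthogonal to each segment, and apply (17). The constant depends only on those of the ends and on the angle.

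**(P3)** *Let $U$ be a non-empty, relatively open, pinned subset of a flat $\mathcal A$ of dimension $q\ge1$. Suppose a flat $\mathcal A'\supset\mathcal A$ of dimension $q+1$ contains two pinned points $z\neq z'$ strictly on the same side of $\mathcal A$. Then $\mathcal A'$ has a non-empty, relatively open, pinned subset.* Choose $y\in U$ off the line $zz'$. Every point of $\mathcal A'$ near $y$, on that side of $\mathcal A$, lies on segments from $z$ and from $z'$ to points of $U$. The angle between their lines is bounded away from zero, so (P2) applies uniformly.

**Lemma 6**

*If the vertices of a planar convex pentagon are pinned, then its plane contains a non-empty, relatively open, pinned set.*

*Proof.* Label the vertices $z_i$ cyclically, with indices modulo 5. Let $D_i=[z_{i-1},z_{i+1}]$ and $e_i=z_{i+1}-z_{i-1}$. Let $I_i\subset D_i$ be the corresponding side of the inner pentagon cut out by the diagonals. For $x\in D_i$ put $\omega_i(x)=\psi_x(e_i/|e_i|^2)$. By (17), $\psi_x(v)\le C\varepsilon|v|$ when $v\perp e_i$. Hence, for all $v$,
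$$\psi_x(v)=|v\cdot e_i|\,\omega_i(x)+O(\varepsilon|v|).\tag{18}$$

For $j=i\pm2$, central projection from $z_i$ maps $D_j$ onto a proper subsegment of $D_i$ and fixes their common end. The images of $I_{i+2}$ and $I_{i-2}$ together cover $I_i$. Parametrize $D_i$ and $D_j$ affinely by $s,t\in[0,1]$, starting from the common end. The projection has the form $s=\alpha t/(1+\beta t)$ with $0<\alpha<1+\beta$. Thus
$$\frac{ds}{dt}\,\frac{t(1-t)}{s(1-s)}=\frac{1-t}{1-t+(1+\beta-\alpha)t}\le\vartheta<1\quad\text{on }I_j,\tag{19}$$
where one constant $\vartheta$ serves for all ten projections.

Let $x\in I_i$ be the image of $x'\in I_j$, so that $x=z_i+\theta(x'-z_i)$ with $0<\theta\le1$. Let $v$ be a unit vector in the plane orthogonal to $x'-z_i$. Differentiating the expression for $x$ with respect to $t$ gives $|v\cdot e_i|\,ds/dt=\theta|v\cdot e_j|$. Also $|v\cdot e_i|\ge c$. Therefore (17) and (18) give
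$$\omega_i(x)\le\frac{ds}{dt}\,\omega_j(x')+C\varepsilon .$$

Let $\Omega$ be the supremum of $\omega_i/\{s(1-s)\}$ over $I_i$ and over $i$. It is finite, because each $I_i$ stays away from the ends of $D_i$. By (19), $\Omega\le\vartheta\Omega+C\varepsilon$, so $\Omega\le C\varepsilon$. By (18), each $I_i$ is pinned. Now apply (P3) to the relative interior of $I_1$ and the points $z_3,z_4$. ∎

**Lemma 7**

*A simple polytope other than a simplex or a quadrilateral contains a non-empty open pinned set.*

*Proof.* We start with two planar observations. First, suppose a triangle $z_1z_2z_3$ has pinned vertices, and $y_2\in(z_1,z_2)$ and $y_3\in(z_1,z_3)$ are pinned. By (P2), the crossing point $o$ of $[y_2,z_3]$ and $[y_3,z_2]$ is pinned. Then $[z_1,o]$ crosses $(y_2,y_3)$ at a pinned point.

Second, call a triangle *marked* if its vertices and one interior point of each side are pinned. The three side points form an inner triangle, which is marked by the first observation. Fix a side of the inner triangle. Join the outer vertex facing it to the opposite inner vertex, and also to the marked point on another inner side. These two segments cross the fixed side at distinct interior points, both pinned. The six points obtained from the three sides are the vertices of a convex hexagon. So lemma 6 applies in the plane of any marked triangle.

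We now find a face of $K$ that is not a simplex and has a relatively open pinned subset. If some two-dimensional face has five or more vertices, (P1) and lemma 6 suffice.

Otherwise $d\ge3$. Some two-dimensional face is a quadrilateral, because a simple polytope whose two-dimensional faces are all triangles is a simplex. A three-dimensional face $G$ containing it is simple, has only triangular and quadrilateral facets, and is not a tetrahedron. It is therefore combinatorially a cube or a triangular prism. In each quadrilateral facet, the crossing point of the diagonals is pinned.

In a cube, the three neighbours of a vertex form a marked triangle. In a prism with lateral edges $[z_i,z_i']$, let $o_{ij}$ be the crossing point of $[z_i,z_j']$ and $[z_j,z_i']$. The first observation, applied to $z_1z_2'z_3'$, gives a pinned point in $(o_{12},o_{13})$, and similarly for the other pairs. The points $o_{12},o_{13},o_{23}$ are interior to three different facets, so they are not collinear, and they form a marked triangle.

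In both cases some plane meets $G$ in a set with a relatively open pinned subset. If one open side of this plane contains exactly one vertex of $G$, then every vertex in the plane is adjacent to that vertex. This holds because a vertex that does not maximize an affine function has an edge along which the function increases. There are then at most three vertices in the plane. Since $G$ has at least six vertices, some open side contains two of them. By (P3), $G$ has a relatively open pinned subset.

Finally, suppose a proper face $G$ is not a simplex and has a relatively open pinned subset. Let $G'\supset G$ be a face of one dimension higher. It has at least two vertices outside $G$, since otherwise it would be a simple pyramid and hence a simplex. So (P3) applies to $G'$. Repeating this step, we reach $K$. ∎

*Proof of theorem 3.* Let $U$ be the open set of lemma 7. For almost every $x$, the kernel formula for $L$ holds at $x$ for the constant function and for all the functions $|y_i-s|$ with $s$ rational. By continuity in $s$, it then holds for all real $s$. Thus, for small $\varepsilon$ and almost every $x\in U$,
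$$\int k(x,y)\,|y-x|\,\nu(dy)\le C\varepsilon,\qquad\int k(x,y)\,\nu(dy)\ge\tfrac12,$$
the second bound coming from (16). By Markov's inequality, $k(x,\cdot)$ has mass at least $\frac14$ within distance $4C\varepsilon$ of $x$. Cauchy–Schwarz gives $\int k^2(x,y)\,\nu(dy)\ge c\,\varepsilon^{-d}$. Integration over $U$ completes the proof. ∎

*Proof of theorem 4.* For the upper bounds use (3). Take $S_h$ with $h=n^{-1/(d+2)}$ on a general body. Take $\lambda=n^{2/(d+4)}$ in cases (a) and (b) of theorem 1, and $\lambda=\{n/(\log n)^d\}^{2/(d+4)}$ in case (c).

With normal errors, every estimator has maximal risk at least $c\,n^{-4/(d+4)}$ over $\mathcal F$ (Stone, 1982). The risk of a linear smoother depends on the error distribution only through $\sigma^2$, so this bound applies here.

In the settings of theorems 2 and 3, put $\varepsilon=n^{-1/(d+2)}$. For large $n$, either $b(L)>\varepsilon$ or $V(L)\ge c\,\varepsilon^{-d}$. In both cases (2) gives $R(\hat m)\ge c\,n^{-2/(d+2)}$. ∎
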